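\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hPsi}{\widehat{\Psi}}
\newcommand{\Ex}{\mathrm{Excess}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{\textbf{The Price of a Variance Threshold: Worst-Case Forecast Regret in Gaussian Functional Autoregression}}
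\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of principal components in a functional autoregression is usually chosen so that they explain a share $\tau$ of the variance. We characterize the worst-case forecast regret of this rule. The model is a centered Gaussian FAR(1) process with arbitrary innovation covariance. Its operator has norm at most $\rho<1$ and rank at most $r_n$, where $r_n\to\infty$ and $r_n=o(\sqrt n)$, and forecasts are scored on an independent path. As the sample size $n$ grows, the largest regret relative to the best threshold converges to
\[
\max\Bigl\{\frac{\min\{(1+\rho^2)(1-\tau),\,\rho^2\}}{1-\rho^2},\ \ c(\tau)\,\tau\bigl[(1-\tau)^{-1/3}-1\bigr]\Bigr\}.
\]
The factor $c(\tau)$ is defined by an extremal problem over all covariance spectra, and we prove $0.444<c(\tau)<0.523$. The second term lies between $160\%$ and $189\%$ for the $99\%$ rule. For $\rho=0.85$, the minimax threshold lies between $90\%$ and $93\%$, and its limiting worst-case regret still exceeds $52\%$. No deterministic sequence of thresholds is consistent for every fixed process. In contrast, Tikhonov regularization with a simple choice of parameter has vanishing excess error uniformly over the class.
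\end{abstract}

\section{Introduction}

\subsection{Functional autoregression and the variance threshold}

The functional autoregression of order one, or FAR(1), predicts each curve in a time series by a linear operator applied to the preceding curve \citep{Bosq}. It is commonly fitted by functional principal component analysis (FPCA), followed by a vector autoregression on the first $K$ scores \citep{Aue}. The usual $K$ is the smallest number of components that explain a share $\tau$ of the sample variance, with $\tau$ between $80\%$ and $99\%$. This rule is inherited from multivariate analysis \citep{Jolliffe}.

\subsection{The cost of not knowing the regime}

\citet{Zhao} examined the rule by simulation in three data-generating regimes. The best threshold changed with the regime, and the $99\%$ rule raised the forecast error by as much as $35\%$ over the best one. A cross-validated Tikhonov estimator had the smallest worst-case error. The theory in that paper concerns only the Tikhonov estimator. It leaves open how much a threshold can lose, whether some threshold is safe in all regimes, and whether the loss disappears in large samples.

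Consistency theory for FPCA does not answer these questions, because it requires $K$ to be small relative to $n$. A variance threshold gives no such control. It can retain a positive fraction of the $n$ sample components, and then neither the sample eigenvalues nor the sample eigenfunctions need be consistent.

\subsection{A worst-case theory}

We consider centered Gaussian FAR(1) processes whose operator has norm at most $\rho<1$ and rank at most $r_n$, with $r_n\to\infty$ and $r_n=o(\sqrt n)$. No eigenvalue decay, eigenvalue gap or source condition is assumed. Forecasts are scored on an independent path, as in the simulations of \citet{Zhao}. We obtain four results.

First, the limiting worst-case regret of the threshold $\tau$ is exactly $\max\{B_\rho(\tau),\tau W^*(\tau)\}$ (Theorem~\ref{thm:main}). The term $B_\rho$ is explicit and measures the loss from discarded dynamics. The term $W^*$ is the largest variance inflation that any covariance spectrum can produce. The result is a maximum rather than a sum because the two losses cannot occur together.

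Second, $W^*$ obeys a cube-root law (Theorem~\ref{thm:cube}):
\[
\tfrac49\bigl[(1-\tau)^{-1/3}-1\bigr]\le W^*(\tau)\le 7^{-1/3}\bigl[(1-\tau)^{-1/3}-1\bigr],\qquad 0\le\tau<1.
\]
The upper bound is the main mathematical step. The two bounds differ by less than $18\%$ at every threshold. We do not obtain a closed form for $W^*$.

Third, letting the threshold depend on $n$ does not repair the rule. The smallest achievable worst-case regret has a positive limit, of order $(1-\rho)^{-1/4}$ as $\rho\to1$ (Corollary~\ref{cor:minimax}). Every deterministic sequence of thresholds is also inconsistent for some fixed process (Theorem~\ref{thm:fixed}).

Fourth, the loss is caused by the cumulative criterion. Both Tikhonov regularization and truncation by the size of individual eigenvalues are uniformly consistent on the same class (Proposition~\ref{prop:tikh}).

\subsection{Related literature}

\citet{HK} prove consistency of FPCA prediction with a truncation level based on the size of the sample eigenvalues. \citet{MasRoche} establish minimax prediction rates for a ridge estimator of the FAR(1) operator under regularity and decay conditions. Proposition~\ref{prop:tikh} is an elementary uniform result in the same spirit, included for comparison. \citet{Dhillon} compare ridge and principal component regression in fixed designs.

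For independent data with dimension proportional to $n$, limiting risks of principal component regression were found by \citet{XuHsu} for population components and by \citet{GR} for sample components. The latter is the closest earlier work. Related results cover ridge regression in infinite dimension \citep{CM}, analytic spectral filters \citep{Cheng} and continuous filters \citep{Stark}. These papers evaluate the risk for a given spectrum. Our problem is to maximize it over all spectra when the sample explained variance is held fixed, and we know of no earlier solution, even for independent data.

Several tools are classical. The limits in Section~\ref{sec:limit} are those of \citet{MP} and \citet{LP}, which we derive in the form needed here by the leave-one-out method of \citet{SB}. The identities \eqref{eq:id1} and \eqref{eq:id2} are rank-one perturbation formulas, and play the role of the Stein--Haff identity \citep{Haff}.

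\subsection{Organization}

Section~\ref{sec:model} defines the estimators and the regret. Section~\ref{sec:theory} analyzes the bias and the stochastic error and proves the cube-root law. Section~\ref{sec:worst} derives the worst-case results, and Section~\ref{sec:disc} discusses their scope.

\section{Model and estimators}\label{sec:model}

\subsection{The FAR(1) model}

Let $\mathcal H=L^2([0,1])$ and $(f\otimes g)h=\langle g,h\rangle f$. We observe $X_0,\dots,X_n$ from the stationary solution of
\[
X_t=\Psi X_{t-1}+\varepsilon_t,
\]
where the innovations are i.i.d.\ with known mean zero and covariance $\Sigma$. The pair $(\Psi,\Sigma)$ is called a \emph{regime}. The covariance of $X_t$ satisfies $C_0=\Psi C_0\Psi^*+\Sigma$. The sample operators are
\[
\hC_0=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t,\qquad \hC_1=\frac1n\sum_{t=0}^{n-1}X_{t+1}\otimes X_t .
\]

\subsection{FPCA and Tikhonov estimators}

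Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots$ be the eigenvalues of $\hC_0$. For $\tau\in(0,1)$, let $K$ be the smallest integer with $\sum_{k\le K}\widehat\lambda_k\ge\tau\tr\hC_0$. Let $P$ project onto the first $K$ eigenfunctions, with ties broken by a measurable rule depending only on $\hC_0$. Least squares on the scores gives
\[
\hPsi_\tau=P\,\hC_1\,(P\hC_0)^{+},
\]
where $+$ denotes the pseudoinverse. The Tikhonov estimator is $\hPsi^{\rm Tik}_\alpha=\hC_1(\hC_0+\alpha I)^{-1}$.

\subsection{Forecast error and regret}

With $(X'_t)$ an independent copy of the process, the mean integrated squared forecast error is
\[
\mathrm{MISFE}(\hPsi)=\E\|X_1'-\hPsi X_0'\|^2=\tr\Sigma+\E\|(\hPsi-\Psi)C_0^{1/2}\|_\HS^2 .
\]
We compare it with the error of the true operator and with that of the best threshold for the regime:
\[
\Ex(\hPsi)=\frac{\mathrm{MISFE}(\hPsi)}{\tr\Sigma}-1,\qquad
\Reg(\hPsi)=\frac{\mathrm{MISFE}(\hPsi)}{\inf_{0<\tau'<1}\mathrm{MISFE}(\hPsi_{\tau'})}-1 .
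\]
The second is the criterion of \citet{Zhao}, with the oracle allowed to use any threshold. We always have $\Reg\le\Ex$.

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions and preliminary bounds}

\begin{assumption}[Gaussian contraction]\label{a:gauss}
The innovations are Gaussian with trace-class covariance $\Sigma\ne0$, and $\|\Psi\|_\op\le\rho$ for a fixed $\rho\in(0,1)$.
\end{assumption}

\begin{assumption}[Rank]\label{a:rank}
The rank of $\Psi$ is at most $r_n$, for a fixed sequence with $r_n\to\infty$ and $r_n=o(\sqrt n)$.
\end{assumption}

Let $\mathcal F_n$ be the set of regimes satisfying both assumptions. In this section the regime is an arbitrary element of $\mathcal F_n$ for each $n$, and the threshold is a deterministic $\tau_n\to\tau\in[0,1)$. By scale invariance we take $\tr C_0=1$, so that $1-\rho^2\le\tr\Sigma\le1$. The letter $c$ denotes positive constants depending only on $\rho$.

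Regard $\bX=(X_0,\dots,X_{n-1})$ and $\bE=(\varepsilon_1,\dots,\varepsilon_n)$ as maps from $\mathbb R^n$ to $\mathcal H$. Put $S=\bX\bX^*=n\hC_0$ and $s_k=n\widehat\lambda_k$. The definition of $K$ gives
\begin{equation}\label{eq:cut}
\sum_{k>K}s_k\le(1-\tau_n)\tr S<\sum_{k\ge K}s_k\le ns_K .
\end{equation}
The error splits as $(\hPsi_{\tau_n}-\Psi)C_0^{1/2}=\mathsf B+\mathsf N$, where
\[
\mathsf B=(P\Psi P-\Psi)C_0^{1/2},\qquad \mathsf N=P\bE\bD,\qquad \bD=\bX^*(PS)^+C_0^{1/2}.
\]

\begin{lemma}[Sample operators]\label{lem:basic}
Under Assumption~\ref{a:gauss}, $\|\hC_0-C_0\|_\HS$ and $\tr\hC_0-1$ are $O_P(n^{-1/2})$. Let $M\ge1$ be the smallest number with
\begin{equation}\label{eq:M}
nC_0\preceq 2S+MI .
\end{equation}
For each $j$ and all $n\ge n_0(j)$, the $j$th moments of
\[
M,\qquad (\tr\hC_0)^{\pm1},\qquad n^{-1}\|\bE\|_\HS^2,\qquad n^{-1}\|\bE\bX^*\|_\HS^2
\]
are bounded by constants depending only on $\rho$ and $j$.
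\end{lemma}

\begin{proof}
The lag-$h$ covariance $\Psi^hC_0$ has trace norm at most $\rho^h$, so Isserlis' formula gives the first claim. Martingale orthogonality gives $\E\|\bE\bX^*\|_\HS^2=n\tr\Sigma$. Gaussian hypercontractivity then bounds all the positive moments except those of $M$. For the negative moments, note that $4\tr S\ge\sum_{t=1}^{n-1}\|\varepsilon_t\|^2$. This sum is $\tr\Sigma$ times a convex combination of $\chi^2_{n-1}$ variables, so Jensen's inequality applies.

For $M$ we use Theorem~3.1 of \citet{KMR}. Let $\xi$ be a standard Gaussian vector. Let $\mathcal A$ be a set of matrices with radii $d_F$ and $d_o$ in the Frobenius and operator norms, and let $g=\gamma_2(\mathcal A,\|\cdot\|_\op)$ be Talagrand's functional. The theorem states that, for absolute constants $c_1,c_2$ and all $x>0$,
\[
\sup_{A\in\mathcal A}\bigl|\|A\xi\|^2-\E\|A\xi\|^2\bigr|\le c_1\{g(g+d_F)+d_Fd_o\}+x
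\]
except with probability at most $2\exp[-c_2\min\{x^2d_o^{-2}(g+d_F)^{-2},\,xd_o^{-2}\}]$.

Write $\bX^*v=A_v\xi$, for $v$ in a finite subset of the ellipsoid $\langle(nC_0+mI)v,v\rangle\le1$. Then $d_F\le1$. The moving average representation and the Cauchy--Schwarz inequality give
\[
\|A_v\|_\op\le\sum_{h\ge0}\|\Sigma^{1/2}\Psi^{*h}v\|\le\|\Gamma^{1/2}v\|,\qquad
\Gamma=\frac1{1-\rho}\sum_{h\ge0}\rho^{-h}\Psi^h\Sigma\Psi^{*h},
\]
and $\tr\Gamma\le(1-\rho)^{-2}$. The map $v\mapsto A_v$ is linear and $\|v\|\le m^{-1/2}$. The majorizing measure theorem, which bounds $\gamma_2$ by a constant times the Gaussian width \citep[Theorem~2.4.1]{Tal}, therefore gives $g+d_o\le cm^{-1/2}$. Take $x=1/4$ and let the finite subsets increase to a dense one. For $m\ge m_0(\rho)$ we obtain $nC_0-S\preceq\frac12(nC_0+mI)$ except with probability $2e^{-cm}$. Hence $\Prob(M>m)\le2e^{-cm}$.
\end{proof}

The bound on $M$ uses only $\tr C_0\le1$. From \eqref{eq:M} we get
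\begin{equation}\label{eq:D}
n\|\bD\|_\op^2\le2+\frac M{s_K},\qquad
\|\mathsf N\|_\HS^2\le\frac{\|\bE\bX^*\|_\HS^2}{n}\cdot\frac{2+M/s_K}{s_K}.
\end{equation}
By \eqref{eq:cut}, $1/s_K$ has bounded moments of each order. So do $n\|\bD\|_\op^2$ and $\|\mathsf N\|_\HS$, while $\|\mathsf B\|_\HS\le2$. These bounds justify the passages from convergence in probability to convergence of expectations below.

\subsection{Truncation bias}

\begin{proposition}[Bias bound]\label{prop:bias}
Under Assumptions~\ref{a:gauss} and~\ref{a:rank}, for any data-dependent truncation level $K$,
\[
\|\mathsf B\|_\HS^2\le\min\Bigl\{\rho^2,\ \frac{1+\rho^2}n\sum_{k>K}s_k,\ \frac{2r_ns_{K+1}}n\Bigr\}+o_P(1).
\]
\end{proposition}

\begin{proof}
The operator $\Delta=\Psi-P\Psi P$ has norm at most $2$ and rank at most $2r_n$. Lemma~\ref{lem:basic} therefore gives $\|\mathsf B\|_\HS^2=n^{-1}\|\Delta\bX\|_\HS^2+o_P(1)$. Write $P^\perp=I-P$. Since $\Delta=P^\perp\Psi P+\Psi P^\perp$ and $P$ commutes with $S$, we have $\|\Delta\bX\|_\HS^2\le\rho^2\tr S$. This is the first bound.

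For the other two, put $R=\min\{\sum_{k>K}s_k,\,r_ns_{K+1}\}$ and use
\[
\|\Delta\bX\|_\HS^2=\|P^\perp\Psi\bX\|_\HS^2+\|P\Psi P^\perp\bX\|_\HS^2 .
\]
The last term is at most $\rho^2R$. Let $P'\preceq P^\perp$ project onto the range of $P^\perp\Psi$. Since $\Psi\bX+\bE=(X_1,\dots,X_n)$,
\[
\|P^\perp\Psi\bX\|_\HS^2\le\tr(P'S)+\|X_n\|^2+2\|\Psi\|_\HS\|\bE\bX^*\|_\HS\le R+o_P(n).\qedhere
\]
\end{proof}

\subsection{Limiting spectra}\label{sec:limit}

The stochastic error is governed by the variance inflation
\[
W_n=\|\bD\|_\HS^2=\tr\{C_0(PS)^+\}.
\]
To describe its limit, we first separate the dynamics from the white noise. Put $\varepsilon_t'=\E(\varepsilon_t\mid\Psi\varepsilon_t)$ and $\zeta_t=\varepsilon_t-\varepsilon'_t$. These two sequences are independent, and $\Psi\zeta_t=0$. Hence
\begin{equation}\label{eq:split}
X_t=L_t+\zeta_t,\qquad L_t=\Psi L_{t-1}+\varepsilon'_t,
\end{equation}
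and the covariance of $L_t$ has rank $k_n\le2r_n$. Write $\bX=\bL+\bZ$ accordingly. Let $\lambda_i$ be the eigenvalues of the covariance $\Sigma_\zeta$ of $\zeta_t$, and set
\[
\mu_n=\sum_i\lambda_i\,\delta_{n\lambda_i}.
\]

Let $\mathcal M$ be the set of measures $\mu$ on $[0,\infty)$ with total mass $|\mu|\le1$. Every subsequence of $(\mu_n)$ has a further subsequence that converges vaguely in $\mathcal M$. Conversely, every $\mu\in\mathcal M$ is the limit for some sequence of regimes with $\Psi=0$. If $\mu$ has finite support in $(0,\infty)$, take $\lfloor n\mu\{\ell\}/\ell\rfloor$ eigenvalues equal to $\ell/n$ for each atom $\ell$, and put the remaining trace on one eigenvalue. A diagonal argument covers general $\mu$.

For $\mu\in\mathcal M$ and $z>0$, let $m=m(z)$ be the unique positive root of the Marchenko--Pastur equation
\begin{equation}\label{eq:MP}
1=zm+\int\frac{m}{1+\ell m}\,\mu(d\ell).
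\end{equation}
Then $m(z)=\int(x+z)^{-1}\nu(dx)$ for a probability measure $\nu$ on $[0,\infty)$, as the first step of the next proof also shows. On $L^2(\nu)$, add $\ell\,(1\otimes1)$ to the operator of multiplication by $x$, and let $\nu_\ell$ be the spectral measure of the sum at the function $1$. Its transform is $m_\ell=m/(1+\ell m)$. Define $\beta=\int\ell\,\nu_\ell\,\mu(d\ell)$. Equation \eqref{eq:MP} yields
\begin{equation}\label{eq:mix}
x\,\nu(dx)=\int\nu_\ell(dx)\,\mu(d\ell),\qquad \frac1{m(z)}=z+|\mu|-\int\frac{\beta(dx)}{x+z}.
\end{equation}
Since $\ell m_\ell<1$, we also have $\int x^{-1}\beta(dx)\le|\mu|$.

Write $\phi[x,y]=\{\phi(x)-\phi(y)\}/(x-y)$, with the value $\phi'(x)$ on the diagonal. Let $\phi(x)=f(1/(1+x))$ with $f\in C^1[0,1]$. Then
\begin{align}
\int\phi\,d\nu_\ell-\int\phi\,d\nu&=\ell\iint\phi[x,y]\,\nu_\ell(dx)\,\nu(dy),\label{eq:id1}\\
\int(x-|\mu|-\ell)\,\phi\,d\nu_\ell&=\iint\phi[x,y]\,\nu_\ell(dx)\,\beta(dy)\qquad\text{if }f(0)=0.\label{eq:id2}
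\end{align}
For $\phi=(x+z)^{-1}$, both follow from $1/m_\ell=\ell+1/m$ and \eqref{eq:mix}. Differentiating at $z=1$ covers polynomial $f$. Approximation in $C^1$ covers general $f$, because $|\phi[x,y]|\le\|f'\|_\infty/\{(1+x)(1+y)\}$.

For $\delta>0$, let $s$ be the smallest number with $\int_{[0,s]}x\,d\nu\ge\delta$, or $s=\infty$ if there is none. Define
\begin{equation}\label{eq:Wstar}
w_\mu(\delta)=\int_{(s,\infty)}\frac{\beta(dx)}{x^2},\qquad
W^*(\tau)=\sup_{\mu\in\mathcal M}w_\mu(1-\tau).
\end{equation}
Let $\mu^{v}$ be obtained by multiplying both the masses and the locations of $\mu$ by $v$. Rescaling \eqref{eq:MP} shows that
\begin{equation}\label{eq:scale}
w_{\mu^v}(v\delta)=w_\mu(\delta).
\end{equation}

\begin{proposition}[Limit of the variance inflation]\label{prop:limit}
For every $\mu\in\mathcal M$, the measure $\beta$ has no atoms and is absolutely continuous with respect to $\nu$. Under Assumptions~\ref{a:gauss} and~\ref{a:rank}, if $\mu_n\to\mu$ vaguely, then $W_n\to w_\mu(1-\tau)$ in probability.
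\end{proposition}

\begin{proof}
\emph{White noise.} We have $\bZ^*\bZ=\sum_i\lambda_ig_ig_i^\top$, with independent standard Gaussian $g_i\in\mathbb R^n$. Put
\[
m_n=\frac1n\tr(\bZ^*\bZ+z)^{-1},\qquad q_i=\frac1ng_i^\top(\bZ^*\bZ-\lambda_ig_ig_i^\top+z)^{-1}g_i .
\]
The variance of a Gaussian quadratic form and the rank-one resolvent bound give $\E|q_i-m_n|\le3/(z\sqrt n)$. By the Sherman--Morrison formula,
\[
1-zm_n=\sum_i\frac{\lambda_iq_i}{1+n\lambda_iq_i},\qquad
z\tr\{\Sigma_\zeta(\bZ\bZ^*+z)^{-1}\}=\sum_i\frac{\lambda_i}{1+n\lambda_iq_i}.
\]
Replacing each $q_i$ by $m_n$ changes either sum by at most $(1+1/m_n)\sum_i\lambda_i|q_i-m_n|$. This is $o_P(1)$, since $1/m_n\le z+n^{-1}\|\bZ\|_\HS^2$ by Jensen's inequality. The right side of \eqref{eq:MP} increases in $m$ with slope at least $z$, so $m_n\to m$. The spectral distributions of $\bZ^*\bZ$ have bounded means and are thus tight, so their limit $\nu$ is a probability measure. The second sum tends to $|\mu|-\int(x+z)^{-1}d\beta$.

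\emph{Adding the dynamics.} Let $\nu_n=n^{-1}\sum_{k\le n}\delta_{s_k}$, and let $\sigma_n(\cdot)=\tr\{C_0\mathbf 1_{(\cdot)}(S)\}$. Both are probability measures. Since $\bL$ has rank $o(n)$, we have $\nu_n\to\nu$. The differences $C_0-\Sigma_\zeta\succeq0$ and $(S+z)^{-1}-(\bZ\bZ^*+z)^{-1}$ have rank at most $2k_n$. Applying \eqref{eq:M} to $(X_t)$ and to $(\zeta_t)$ gives
\[
\|C_0^{1/2}(S+z)^{-1}C_0^{1/2}\|_\op+\|\Sigma_\zeta^{1/2}(\bZ\bZ^*+z)^{-1}\Sigma_\zeta^{1/2}\|_\op=O_P(1/n).
\]
Hence $\tr\{C_0(S+z)^{-1}\}$ and $\tr\{\Sigma_\zeta(\bZ\bZ^*+z)^{-1}\}$ differ by $O_P(k_n/n)$. It follows that $\sigma_n\to x^{-1}\beta(dx)$ vaguely on $(0,\infty)$, in probability.

\emph{The cutoff.} By \eqref{eq:M}, $\sigma_n\le(2x+M)\nu_n$ on $(0,\infty)$. Since $M=O_P(1)$, this gives $\beta\ll\nu$. In \eqref{eq:id1}, take $\phi(x)=h\chi((x-x_0)/h)$ with $\chi$ smooth, compactly supported and $\chi'(0)=1$. Letting $h\to0$ gives $\ell\,\nu_\ell\{x_0\}\,\nu\{x_0\}=0$. Thus $\beta$ and $\nu$ share no atom, so $\beta$ has none. Both conclusions hold for all $\mu$, since every $\mu$ arises as a limit.

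Let $s$ be as in \eqref{eq:Wstar} with $\delta=1-\tau$, and let $s'=\inf\{y:\int_{[0,y]}x\,d\nu>\delta\}$. By \eqref{eq:cut}, $s_K$ lies in any given neighborhood of $[s,s']$ in $(0,\infty]$ with probability tending to one. The open interval $(s,s')$ is $\nu$-null, so $\beta[s,s']=0$. Finally,
\[
\int_{(s_K,\infty)}x^{-1}d\sigma_n\le W_n\le\int_{[s_K,\infty)}x^{-1}d\sigma_n,
\]
and the region $x>\Lambda$ contributes at most $1/\Lambda$. Both sides therefore converge to $w_\mu(1-\tau)$.
\end{proof}

\subsection{Stochastic error}

The innovations in $\mathsf N=P\bE\bD$ also enter $P$ and $\bD$, so we cannot condition on the regressors. We use a rotation that leaves $S$ unchanged.

\begin{proposition}[Stochastic error bound]\label{prop:noise}
Under Assumptions~\ref{a:gauss} and~\ref{a:rank}, for each fixed $\Lambda\ge1$ and large $n$,
\begin{align*}
\E\bigl[\|\mathsf N\|_\HS^2;\,s_K>\Lambda\bigr]&\le c/\Lambda,\\
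\E\bigl[\|\mathsf N\|_\HS^2;\,s_K\le\Lambda\bigr]&\le\tau W^*(\tau)\,\tr\Sigma\ \Prob(s_K\le\Lambda)+o(1).
\end{align*}
If $\Psi=0$, then for every $n\ge2$ and every threshold $\tau_n\in(0,1)$,
\begin{equation}\label{eq:white}
\Ex(\hPsi_{\tau_n})\ge\frac{n-1}{n+2}\,\tau_n\,\E\bigl[W_n\tr\hC_0\bigr].
\end{equation}
\end{proposition}

\begin{proof}
The first bound follows from \eqref{eq:D} and Lemma~\ref{lem:basic}.

\emph{Removing the row space of $\bL$.} Let $\Pi$ project $\mathbb R^n$ onto $\ker\bL$, which has dimension $N\ge n-k_n$. Write $\bE=\bE'+\bZ_1$ with $\bZ_1=(\zeta_1,\dots,\zeta_n)$. Let $J$ be the shift matrix with $\bZ J=(\zeta_1,\dots,\zeta_{n-1},0)$. Then
\[
\bE-\bE'\Pi-\bZ\Pi J\Pi=\bE'\Pi^\perp+\bZ_1\Pi^\perp+(\bZ_1-\bZ J)\Pi+\bZ\Pi^\perp J\Pi .
\]
Since $(\zeta_t)$ is independent of $\Pi$, each of the last three terms has expected squared Hilbert--Schmidt norm at most $k_n+1$.

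For the first term, standardize $L_t$ to $\widetilde L_t\in\mathbb R^{k_n}$ with identity covariance. By \eqref{eq:split}, this is a vector autoregression whose matrix $\widetilde\Psi$ is similar to a restriction of $\Psi$, and so has spectral radius at most $\rho$. Isserlis' formula gives
\[
\E\|n^{-1}\widetilde\bL\widetilde\bL^*-I\|_\HS^2=n^{-2}\sum_{t,t'}\bigl\{(\tr\widetilde\Psi^{|t-t'|})^2+\tr\widetilde\Psi^{2|t-t'|}\bigr\}\le ck_n^2/n\to0 .
\]
Also $\E\|\bE'\widetilde\bL^*\|_\HS^2\le nk_n$ by martingale orthogonality. Therefore
\[
\|\bE'\Pi^\perp\|_\HS^2=\|\bE'\widetilde\bL^*(\widetilde\bL\widetilde\bL^*)^{-1/2}\|_\HS^2=O_P(k_n).
\]
By \eqref{eq:D} and $\bZ\Pi=\bX\Pi$, we may replace $\mathsf N$, with mean squared error $o(1)$, by
\[
\mathsf N'=P\bE'\Pi\bD+P\bX J_0\bD,\qquad J_0=\Pi J\Pi .
\]

\emph{Rotation.} Condition on $(\varepsilon'_t)$. Let $O$ be an independent Haar orthogonal transformation of $\ker\bL$, extended by the identity. Replacing $\bZ$ by $\bZ O$ preserves its law and changes $\bX$ to $\bX O$. It fixes $S$, $P$ and $s_K$, and changes $\mathsf N'$ to
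\[
P\bE'\Pi O^\top\bD+P\bX J'\bD,\qquad J'=OJ_0O^\top .
\]
The first term is odd in the restriction of $O$ to $\ker\bL$ and the second is even, so their inner product averages to zero. By equivariance, $\E_O[J'HJ'^\top]=a\tr(H)I+a'H$ for symmetric $H$ on $\ker\bL$. Taking $H=I$, and then taking the trace of this linear map on symmetric matrices, gives
\begin{equation}\label{eq:aa}
aN+a'=\frac{\tr J_0J_0^\top}N,\qquad 2aN+a'N(N+1)=(\tr J_0)^2+\tr J_0^2 .
\end{equation}
Here $\tr J_0J_0^\top=n-1+O(k_n)$, while $\tr J_0$ and $\tr J_0^2$ are $O(k_n)$. Hence $na\to1$ and $a'\to0$. The term $a'\|P\bX\Pi\bD\|_\HS^2$ is negligible by \eqref{eq:D}, so
\[
\E_O\|\mathsf N'\|_\HS^2\le n^{-1}\bigl(\|\bE'\|_\HS^2+\|P\bX\Pi\|_\HS^2\bigr)W_n+o_P(1).
\]
By \eqref{eq:cut},
\[
\|P\bX\Pi\|_\HS^2=\|\bZ\Pi\|_\HS^2-\|P^\perp\bX\Pi\|_\HS^2\le\|\bZ\|_\HS^2-(1-\tau_n)\tr S+(k_n+1)s_K .
\]
On $\{s_K\le\Lambda\}$, the factor multiplying $W_n$ is thus at most $\tr\Sigma-(1-\tau)+o_P(1)\le\tau\tr\Sigma+o_P(1)$. Proposition~\ref{prop:limit}, applied along subsequences, gives $W_n\le W^*(\tau)+o_P(1)$. This proves the second bound.

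\emph{White noise.} If $\Psi=0$, then $\Pi=I$. The matrix $\bE$ differs from $\bX J$ only by the last column $X_n$, which is centered and independent of $\bX$. So $\E\|\mathsf N\|_\HS^2\ge\E\|P\bX J\bD\|_\HS^2$. Now \eqref{eq:aa} gives $a'<0$ and $a+a'=(n-1)/\{n(n+2)\}$. The rotation average is therefore at least $(a+a')\tr(PS)W_n$, and $\tr(PS)\ge\tau_n\tr S$ yields \eqref{eq:white}.
\end{proof}

\subsection{The cube-root law}

\begin{theorem}[Largest variance inflation]\label{thm:cube}
For every $\tau\in[0,1)$,
\[
\tfrac49\bigl[(1-\tau)^{-1/3}-1\bigr]\le W^*(\tau)\le 7^{-1/3}\bigl[(1-\tau)^{-1/3}-1\bigr].
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Fix $\mu\in\mathcal M$ and $s\in(0,\infty)$ such that
\[
\delta=\int_{[0,s]}x\,d\nu\qquad\text{and}\qquad W=\int_{(s,\infty)}x^{-2}d\beta
\]
are positive. We prove that
\begin{equation}\label{eq:key}
\delta\,(1+\tfrac74W)(1+2W)^2\le1 .
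\end{equation}
This suffices, because $(1+\frac74W)(1+2W)^2\ge(1+7^{1/3}W)^3$ by H\"older's inequality. The rescaling in \eqref{eq:scale} with $v=1/|\mu|$ preserves $W$ and does not decrease $\delta$, so we assume $|\mu|=1$.

For $j=1,2$, put
\[
p=\nu[0,s],\qquad p_\ell=\nu_\ell[0,s],\qquad I_j=\int_{(s,\infty)}x^{-j}d\nu,\qquad a_j=a_j(\ell)=\int_{(s,\infty)}x^{-j}d\nu_\ell .
\]
Let $T=1-\int_{(s,\infty)}x^{-1}d\beta\ge0$. By \eqref{eq:mix} and the definition of $\beta$,
\begin{equation}\label{eq:sums}
\begin{gathered}
\int p_\ell\,d\mu=\delta,\qquad\int a_1\,d\mu=1-p,\qquad\int a_2\,d\mu=I_1,\\
\int\ell a_1\,d\mu=1-T,\qquad\int\ell a_2\,d\mu=W .
\end{gathered}
\end{equation}

\emph{Step 1: test functions with a jump.} Let $\psi$ be a polynomial in $1/x$ that is nonnegative on $(s,\infty)$. For $\phi=\psi\mathbf 1_{(s,\infty)}$, we claim that \eqref{eq:id1} holds with ``$\ge$'', and so does \eqref{eq:id2} if $\psi(\infty)=0$. The double integral, with $\pi=\nu$ or $\pi=\beta$, is to be read as
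\begin{equation}\label{eq:jump}
\iint_{x,y>s}\psi[x,y]\,\nu_\ell(dx)\pi(dy)+\iint_{y\le s<x}\frac{\psi(x)}{x-y}\bigl\{\nu_\ell(dx)\pi(dy)+\pi(dx)\nu_\ell(dy)\bigr\}.
\end{equation}
To see this, apply the identities to $\psi\omega$, where $\omega$ is smooth, nondecreasing, zero on $[0,s]$ and one on $[s+h,\infty)$. For $x,y>s$ we have $(\psi\omega)[x,y]\ge\omega(y)\psi[x,y]$. Now let $h\to0$, using dominated convergence for the first integral and Fatou's lemma for the second.

The second integral in \eqref{eq:jump} is nonnegative. We bound it below using $\int_{[0,s]}(x-y)^{-1}\nu_\ell(dy)\ge p_\ell/x$ and Jensen's inequality. The latter gives, for $0\le\theta\le\delta/p$ and $x>s$,
\[
\int_{[0,s]}\frac{x-\theta}{x-y}\,\nu(dy)\ge p\,\frac{x-\theta}{x-\delta/p}\ge p+\frac{\delta-p\theta}x .
\]

\emph{Step 2: inequalities for each $\ell$.} Fix such a $\theta$, and note that $\theta\le s$. Put $Q=p+\theta I_1$ and $A=I_1-\theta I_2$. The divided differences of $x^{-1}$ and $x^{-2}$ are $-x^{-1}y^{-1}$ and $-x^{-1}y^{-2}-x^{-2}y^{-1}$. Apply Step~1 to \eqref{eq:id1} with $\psi=1-\theta/x$, $\psi=1/x-\theta/x^2$ and $\psi=1/x^2$, and then to \eqref{eq:id2} with $\psi=1/x^2$. After rearranging, we obtain in turn
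\begin{align}
Q(1-\ell a_1)&\ge p_\ell+\theta a_1+(\delta-p\theta)\ell a_2+A\ell p_\ell,\label{eq:p1}\\
a_1-\theta a_2&\ge A(1-\ell a_1)+Q\ell a_2,\label{eq:p2}\\
(1+\ell I_1)a_2&\ge I_2(1-\ell a_1),\label{eq:p3}\\
(1+W)a_1&\ge(\ell+T)a_2 .\label{eq:p4}
\end{align}
At $\theta=0$, inequality \eqref{eq:p1} implies $p(1-\ell a_1)\ge(1+\ell I_1)p_\ell$. Together with \eqref{eq:p3}, this gives
\begin{equation}\label{eq:p5}
p\,a_2(\ell)\ge I_2\,p_\ell\qquad\text{for every }\ell\ge0 .
\end{equation}

\emph{Step 3: choice of $\theta$.} Put $u=1+2W$, and define $\ell_0$ and $d=\ell_0-1$ by
\begin{equation}\label{eq:T}
uT=1-Wd .
\end{equation}
Multiplying \eqref{eq:p4} by $\ell$ and integrating gives $0<\int\ell^2a_2\,d\mu\le1+W-uT=W\ell_0$. In particular, $\ell_0>0$. Now choose
\[
p\theta=\int(1-\ell/\ell_0)_+^2\,p_\ell\,d\mu\in[0,\delta].
\]
By \eqref{eq:p5} and \eqref{eq:sums}, $\theta I_2\le\int(1-\ell/\ell_0)^2a_2\,d\mu\le I_1-W/\ell_0$. Hence
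\begin{equation}\label{eq:A}
I_1\ge A\ge W/\ell_0 .
\end{equation}

\emph{Step 4: conclusion.} Integrating \eqref{eq:p2} gives $(1+W)Q\le1-TA\le1-TW/\ell_0$. By \eqref{eq:T}, this becomes
\begin{equation}\label{eq:Q}
uQ\le1+Wd/\ell_0 .
\end{equation}
Integrating \eqref{eq:p1} and using \eqref{eq:A} gives
\[
QT\ge\theta+(1+W)(\delta-p\theta)+W\int(\ell/\ell_0)\,p_\ell\,d\mu .
\]
Since $(1-y)_+^2+y\ge3/4$ for $y\ge0$, it follows that
\[
QT+\theta(up-1)\ge(1+W)\delta+W\int\bigl\{(1-\ell/\ell_0)_+^2+\ell/\ell_0\bigr\}p_\ell\,d\mu\ge(1+\tfrac74W)\,\delta .
\]
It remains to bound the left side by $u^{-2}$. From \eqref{eq:T} and \eqref{eq:Q},
\[
QT\le\frac1{u^2}-\frac{1+W}{u^2}\cdot\frac{Wd^2}{\ell_0}.
\]
From $p=Q-\theta I_1$, \eqref{eq:A} and \eqref{eq:Q},
\[
\theta(up-1)\le\frac W{\ell_0}(\theta d-u\theta^2)\le\frac1{4u}\cdot\frac{Wd^2}{\ell_0}.
\]
Since $u\le4(1+W)$, the sum is at most $u^{-2}$. This proves \eqref{eq:key}.
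\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $W>0$ and put $u=1+2W$. Define
\begin{equation}\label{eq:two}
\eta=\frac{2+3W}{2u^3},\qquad\ell=\frac{2(1+W)}u,\qquad\gamma=\frac{W(3+4W)^2}{4u^2(1+W)},\qquad\mu=\eta\,\delta_0+\gamma\ell\,\delta_\ell .
\end{equation}
Then $\eta+\gamma\ell=1$ and $1-\gamma=(4+11W+8W^2)/\{4u^2(1+W)\}>0$. By \eqref{eq:MP}, $\nu$ is a Marchenko--Pastur law shifted by $\eta$. It has an atom of mass $1-\gamma$ at $\eta$ and no mass below $\eta$. Proposition~\ref{prop:limit} gives $\beta[0,\eta]=0$.

The function $\kappa=1/m$ satisfies $\kappa=z+\eta+\gamma\ell\kappa/(\kappa+\ell)$. Its positive solution at $z=0$ is $\kappa(0)=(1+W)/u^2$. Differentiation gives
\[
\frac1{\kappa'(0)}=1-\frac{\gamma\ell^2}{(\kappa(0)+\ell)^2}=\frac1{1+W}.
\]
By \eqref{eq:mix}, $\int x^{-2}d\beta=\kappa'(0)-1=W$. Therefore
\begin{equation}\label{eq:twow}
w_\mu(\delta)=W\qquad\text{for }0<\delta\le\eta(1-\gamma).
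\end{equation}
Finally, $\eta(1-\gamma)\ge(1+\frac94W)^{-3}$, because
\begin{multline*}
(2+3W)(4+11W+8W^2)(4+9W)^3-512(1+W)(1+2W)^5\\=144W^3+862W^4+1705W^5+1112W^6 .
\end{multline*}
For $\tau>0$, take $W=\frac49[(1-\tau)^{-1/3}-1]$. The case $\tau=0$ is trivial.
\end{proof}

\begin{remark}
The spectrum \eqref{eq:two} consists of about $\gamma n$ equal eigenvalues, together with many tiny ones that carry a share $\eta$ of the variance. For $\tau=0.99$, these values are $\gamma\approx0.77$ and $\eta\approx0.045$. The tiny eigenvalues use up all the variance that the rule may discard, so it retains all the ill-conditioned directions of the main block.
\end{remark}

\section{Worst-case performance across regimes}\label{sec:worst}

\subsection{Regret of a variance threshold}

Set $W^*(1)=\infty$ and
\[
B_\rho(\tau)=\frac{\min\{(1+\rho^2)(1-\tau),\,\rho^2\}}{1-\rho^2}.
\]

\begin{theorem}[Worst-case regret]\label{thm:main}
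Let $\mathcal F_n$ be the class defined by Assumptions~\ref{a:gauss} and~\ref{a:rank}. For every deterministic sequence $\tau_n\in(0,1)$ with $\tau_n\to\tau\in[0,1]$,
\[
\lim_{n\to\infty}\sup_{\mathcal F_n}\Reg(\hPsi_{\tau_n})=\lim_{n\to\infty}\sup_{\mathcal F_n}\Ex(\hPsi_{\tau_n})=\max\bigl\{B_\rho(\tau),\ \tau W^*(\tau)\bigr\}.
\]
\end{theorem}

\begin{proof}
It suffices to bound the excess from above and the regret from below.

\emph{Upper bound.} We may assume $\tau<1$. Take any sequence of regimes and fix $\Lambda\ge1$. Proposition~\ref{prop:bias} and \eqref{eq:cut} give $\|\mathsf B\|_\HS^2\le B_\rho(\tau)\tr\Sigma+o_P(1)$. On $\{s_K\le\Lambda\}$, the same proposition gives $\|\mathsf B\|_\HS=o_P(1)$. With Proposition~\ref{prop:noise}, we obtain
\[
\Ex(\hPsi_{\tau_n})\le B_\rho(\tau)\,\Prob(s_K>\Lambda)+\tau W^*(\tau)\,\Prob(s_K\le\Lambda)+c\Lambda^{-1/2}+o(1).
\]
Let $n\to\infty$ and then $\Lambda\to\infty$.

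\emph{The variance term is attained.} Take $\Psi=0$ and $\mu_n\to\mu$. If $\tau<1$, then \eqref{eq:white}, Proposition~\ref{prop:limit} and Fatou's lemma give $\liminf\Ex(\hPsi_{\tau_n})\ge\tau w_\mu(1-\tau)$. Since $W_n$ increases with the threshold, they also give
\begin{equation}\label{eq:one}
\liminf\Ex(\hPsi_{\tau_n})\ge w_\mu(\delta)\qquad\text{for every }\delta\in(0,1),\text{ if }\tau=1 .
\end{equation}
These regimes satisfy Assumption~\ref{a:gauss} with any $\rho'>0$. The upper bound, applied with small $\rho'$ and a small fixed threshold, shows that the excess of the oracle tends to zero. The same lower bounds therefore hold for the regret. Take the supremum over $\mu$, and over $\delta$ if $\tau=1$.

\emph{The bias term is attained.} Let $\tau<1$ and $0<b<\min\{1-\tau,\rho^2/(1+\rho^2)\}$. Take orthonormal $e_0,e_1,\dots,e_q,f_1,\dots,f_q$ and work on their span. Define
\[
\Psi e_0=\rho e_0,\qquad\Psi e_j=\rho f_j,\qquad\Psi f_j=\rho e_j\qquad(1\le j\le q).
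\]
Let $C_0$ be diagonal, with eigenvalue $1-b(1+\rho^{-2})$ on $e_0$, $b/(q\rho^2)$ on each other $e_j$, and $b/q$ on each $f_j$. Then $\Sigma=C_0-\Psi C_0\Psi^*$ is nonnegative, with trace $1-\rho^2$. Fix $q$ so large that $b/q$ is strictly smaller than the other two eigenvalues. This regime belongs to $\mathcal F_n$ for large $n$.

Let $\Pi_e$ and $\Pi_f$ project onto the spans of the $e$'s and the $f$'s. The former carry a share $1-b>\tau$ of the variance, and $\hC_0\to C_0$. Hence $\|P\Pi_f\|_\op\to0$ in probability. Since $\hPsi_{\tau_n}=P\hPsi_{\tau_n}P$ is bounded in probability,
\begin{align*}
\|(\hPsi_{\tau_n}-\Psi)C_0^{1/2}\|_\HS^2&\ge\|\Pi_f\Psi\Pi_eC_0^{1/2}\|_\HS^2+\|\Pi_e\Psi\Pi_fC_0^{1/2}\|_\HS^2-o_P(1)\\&=(1+\rho^2)b-o_P(1).
\end{align*}
A fixed threshold above $1-b/q$ retains all components with probability tending to one, so its excess tends to zero. Thus $\liminf\Reg(\hPsi_{\tau_n})\ge(1+\rho^2)b/(1-\rho^2)$. Letting $b$ increase to its upper limit gives $B_\rho(\tau)$.
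\end{proof}

Table~\ref{tab:main} evaluates the two terms at the customary thresholds.

\begin{table}[htbp]
\centering
\caption{The two terms of the limiting worst-case regret, in percent. The regret is the larger of the variance term and the bias term. The intervals are the bounds of Theorem~\ref{thm:cube}, rounded outward.}
\label{tab:main}
\begin{tabular}{lccccc}
\toprule
Threshold $\tau$&$0.80$&$0.85$&$0.90$&$0.95$&$0.99$\\
\midrule
Variance term $\tau W^*(\tau)$&25--30&33--40&46--55&72--86&160--189\\
Bias term, $\rho=0.50$&33&25&17&8&2\\
Bias term, $\rho=0.85$&124&93&62&31&6\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Thresholds that depend on the sample size}

\begin{corollary}[Minimax threshold]\label{cor:minimax}
For the class $\mathcal F_n$ of Theorem~\ref{thm:main},
\[
\lim_{n\to\infty}\ \inf_{0<\tau<1}\ \sup_{\mathcal F_n}\Reg(\hPsi_\tau)=R(\rho):=\inf_{0<\tau<1}\max\{B_\rho(\tau),\tau W^*(\tau)\}>0 .
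\]
As $\rho\to1$, we have $R(\rho)\asymp(1-\rho)^{-1/4}$, and this order is attained with $1-\tau\asymp(1-\rho)^{3/4}$. Moreover $0.52<R(0.85)<0.58$, and the infimum defining $R(0.85)$ is approached only within $0.90<\tau<0.93$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to fixed thresholds and to convergent subsequences of nearly optimal ones. The endpoint $\tau=0$ gives the same value as all small $\tau$, so the limit is $R(\rho)$. The bias term is nonincreasing and positive for $\tau<1$. The variance term is nondecreasing and positive for $\tau>0$. Hence $R(\rho)>0$. Balancing $(1-\tau)/(1-\rho)$ against $(1-\tau)^{-1/3}$ gives the orders.

For $\rho=0.85$, Theorem~\ref{thm:cube} shows that both terms exceed $0.521$ at $\tau=0.916$, and that both are below $0.578$ at $\tau=0.907$. The bias term exceeds $0.62$ at $\tau=0.90$, and the variance term exceeds $0.589$ at $\tau=0.93$.
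\end{proof}

The regimes that attain the variance term change with $n$. The next result shows that the rule also fails for a single fixed process.

\begin{theorem}[No universally consistent threshold]\label{thm:fixed}
For every deterministic sequence $\tau_n\in(0,1)$, there is a fixed regime satisfying Assumption~\ref{a:gauss}, with $\Psi$ of finite rank, for which $\limsup_n\Ex(\hPsi_{\tau_n})>0$. If $\tau_n\to1$, there is a fixed regime with $\Psi=0$ for which $\limsup_n\Ex(\hPsi_{\tau_n})=\infty$.
\end{theorem}

\begin{proof}
If a subsequence of $(\tau_n)$ converges to some $\tau<1$, use the last regime in the proof of Theorem~\ref{thm:main}.

Suppose that $\tau_n\to1$. Let $\eta_j$, $\gamma_j$ and $\mu^{(j)}$ be given by \eqref{eq:two} with $W=j+1$. Set $v_1=1$ and $v_{j+1}=\eta_jv_j$, so that $v_j\to0$. We build $\Sigma$ from blocks. Block $j$ has $d_j=\lceil\gamma_jn_j\rceil$ equal eigenvalues with sum $v_j-v_{j+1}$. The increasing integers $n_j$ are chosen inductively, subject to $d_{j+1}\ge n_j^2$.

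Fix $n_1,\dots,n_{j-1}$ and let $n=n_j\to\infty$, with any admissible choice of the later blocks. In $\mu_n$, the earlier blocks escape to infinity and the later ones collapse to zero. So $\mu_n$ converges to $\mu^{(j)}$ rescaled by $v_j$. By \eqref{eq:scale}, \eqref{eq:twow} and \eqref{eq:one}, the lower limit of the excess is at least $j+1$. This holds along every sequence of admissible choices. We can therefore fix $n_j$ so large that the excess at sample size $n_j$ is at least $j$, whatever later blocks are chosen. This completes the induction.
\end{proof}

\subsection{Comparison with continuous regularization}

\begin{proposition}[Uniform consistency]\label{prop:tikh}
Let $\alpha=n^{-1/2}\tr\hC_0$. Under Assumption~\ref{a:gauss}, for all $n$ larger than an absolute constant,
\[
\Ex(\hPsi_\alpha^{\rm Tik})\le c\,(1+\|\Psi\|_\HS^2)\,n^{-1/2}.
\]
In particular, its excess tends to zero uniformly over $\mathcal F_n$. So does the excess of the FPCA estimator that retains exactly the components with $\widehat\lambda_k\ge\alpha$.
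\end{proposition}

\begin{proof}
Put $z=n\alpha=\sqrt n\tr\hC_0$. Then $\hPsi_\alpha^{\rm Tik}-\Psi=(\bE\bX^*-z\Psi)(S+z)^{-1}$. By \eqref{eq:M}, $\|(S+z)^{-1}C_0^{1/2}\|_\op^2\le(1+M/z)/(nz)$. Hence
\[
\|(\hPsi_\alpha^{\rm Tik}-\Psi)C_0^{1/2}\|_\HS^2\le2\Bigl(1+\frac Mz\Bigr)\Bigl(\frac{\|\bE\bX^*\|_\HS^2}{nz}+\frac zn\|\Psi\|_\HS^2\Bigr),
\]
and Lemma~\ref{lem:basic} gives the bound. On $\mathcal F_n$ we have $\|\Psi\|_\HS^2\le r_n=o(\sqrt n)$.

For the truncated estimator, all retained $s_k$ are at least $z$, so \eqref{eq:D} gives $\E\|\mathsf N\|_\HS^2=O(n^{-1/2})$. Also $s_{K+1}<z$, so Proposition~\ref{prop:bias} gives $\|\mathsf B\|_\HS^2\le2r_nz/n+o_P(1)=o_P(1)$.
\end{proof}

\begin{remark}[The oracle over five thresholds]
The oracle of \citet{Zhao} chooses among the five thresholds in Table~\ref{tab:main}. Relative to that oracle, the Tikhonov estimator of Proposition~\ref{prop:tikh} has regret at most $o(1)$ uniformly over $\mathcal F_n$. In the white noise regimes with limit \eqref{eq:two}, tuned to $\tau=0.80$, inequality \eqref{eq:white} shows that all five thresholds have limiting excess above $25\%$. The Tikhonov regret there is eventually below $-20\%$. This parallels the pattern in those simulations, where Tikhonov regularization stayed close to the oracle throughout and beat it for a wide spectrum.
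\end{remark}

\section{Discussion and conclusion}\label{sec:disc}

A variance threshold fixes the total variance that is discarded, whereas forecast accuracy depends on the size of the eigenvalue at the cut. If that eigenvalue is a fixed share of the total, predictable directions can be lost. If it is a share of order $1/n$, ill-conditioned directions can be retained. For every $\tau$, some spectrum puts the cut in each of these positions. The two estimators in Proposition~\ref{prop:tikh} avoid both by setting the scale directly.

\subsection{Limitations}

The upper bound in Theorem~\ref{thm:main} uses Gaussian innovations, a known mean, the rank condition and an independent test path. The lower bounds remain valid for any larger class of processes. The thresholds are deterministic, and we do not analyze cross-validation of $\tau$ or $\alpha$. The regimes attaining the variance term have many more than $n$ nonzero eigenvalues, so the worst case on a coarse observation grid can be smaller. Finally, $W^*$ is characterized exactly by \eqref{eq:Wstar} but evaluated only within a factor of $1.18$.

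\subsection{Directions for future research}

We conjecture that the supremum in \eqref{eq:Wstar} is attained by a measure with two atoms, one of them at zero. This would make $W^*$ an algebraic function. It is also open whether the exponent $1/3$ persists for contractions of unrestricted rank, where serial dependence can change the limiting sample spectrum.

\end{document}
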